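# BEYOND COHERENCE: WHICH MULTICHANNEL STRUCTURES DOES $\ell^1$ MINIMIZATION RECOVER FROM TWO RESTRICTED ISOMETRIES?

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Multichannel data are often modelled as $X=\mathbf A S\Phi^T$, with a mixing matrix $\mathbf A$ and a dictionary $\Phi$. Gribonval and Nielsen showed that if both factors have coherence at most $1/n$, then Basis Pursuit recovers every $S$ with $s$ nonzero columns of $s$ nonzero entries each, for $s$ up to a constant times $n$. We ask what remains of this result when the factors only have the restricted isometry property of order $n$.

We describe the supports that Basis Pursuit recovers for every such pair. Three combinatorial parameters of a support determine the order $n$ it requires, up to a logarithmic factor. For the structure above the threshold is $s\asymp n^{5/8}$, and for $s\times s$ blocks it is $s\asymp n^{2/3}$. Both are sharp up to constants. They lie strictly between the order $n^{1/2}$ given by the restricted isometry property of the Kronecker product and the order $n$ reached by algorithms that exploit the structure.

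## 1. INTRODUCTION

In source separation and multichannel signal processing, one looks for a sparse $N\times K$ matrix $S$ with $X=\mathbf A S\Phi^T$. Basis Pursuit (BP) selects the solution that minimizes $\|S\|_1=\sum_{i,k}|s_{ik}|$. Its success depends on the shape of the support as well as on its size.

Gribonval and Nielsen [1] introduced the class $\mathcal S^{\rm col}_{R,C}$ of supports with at most $C$ nonempty columns, each of size at most $R$. If both factors have coherence at most $1/n$, their Theorem 6 shows that BP recovers this class for $R,C\le n/5$. However, a dictionary of redundancy two and coherence $1/n$ needs on the order of $n^2$ rows. The restricted isometry property (RIP) of order $n$ [2] gives comparable single-channel guarantees with $O(n)$ rows [3]. It is natural to ask which structures BP still recovers under this weaker hypothesis.

The Kronecker product of two matrices with the RIP of order $n$ has the RIP of the same order, and in general no more [4, 5]. This gives recovery for $RC\lesssim n$, which to our knowledge is the best published guarantee for BP in this generality. Roth et al. [6] proved that the product has a hierarchical RIP, so that a dedicated thresholding algorithm succeeds for $R,C\lesssim n$. Methods that invert one factor at a time are studied in [7, 8]. Dasarathy et al. [9] analyse BP itself, for random sparse binary factors and supports with few entries in each row and column.

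We use the following notation. All matrices are real, and a *dictionary* is a surjective matrix with columns of unit norm. We fix $\delta\in(0,1/2]$ and write $\mathrm{RIP}(n)$ for the set of dictionaries $\Phi$, of any size, such that
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{for all $n$-sparse }x.$$
As in [1], let
$$P_1(I)=\max\Big\{\sum_{(i,k)\in I}|z_{ik}| :\ \mathbf AZ\Phi^T=0,\ \|Z\|_1\le1\Big\}.$$
If $P_1(I)<1/2$, every $S$ supported in $I$ is the unique BP solution [1, Lemma 1]. The converse also holds: if a null matrix $Z\neq0$ has at least half of its mass on $I$, then $-Z_{I^c}$ has the same image as $Z_I$ and no larger norm.

**Definition 1** *A finite set $I\subset\mathbb N^2$ is $n$-universal if $P_1(I)<1/2$ for all $\mathbf A,\Phi\in\mathrm{RIP}(n)$ with $I\subseteq[1,N]\times[1,K]$. The family of these sets is denoted by $\mathcal U_n$.*

A *line* of $I$ is one of its nonempty rows or columns, and a *segment* is a subset of a line. Define
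$$\Delta(I)=\max_{\text{lines }\lambda}|\lambda|,\qquad \tau(I)=\min\sum_{\sigma}\sqrt{|\sigma|},\qquad h_D(I)=\sum_{\text{lines }\lambda:\ |\lambda|\ge D}\sqrt{|\lambda|},$$
where the minimum is over all partitions of $I$ into segments $\sigma$. Put $w_D=\max(\Delta,\tau,h_D)$.

**Theorem 1** *There are constants $\Gamma$ and $n_0$, depending only on $\delta$, such that for $n\ge n_0$ and every finite $I\subset\mathbb N^2$:*

*(a) if $w_{\sqrt n/50}(I)\le n/400$, then $I\in\mathcal U_n$;*

*(b) if $w_{\Gamma\sqrt{n\log n}}(I)\ge\Gamma n$, then $I\notin\mathcal U_n$.*

To read this as a formula, let $\omega=\inf\{x>0: w_{\sqrt x}(I)\le x\}$. Then $I$ is universal when $n>2500\,\omega$, and is not when $\Gamma^2n\log n<\omega$.

For the classes of [1] we can be more precise. Let $C^*(n,R)$ be the largest $C$ with $\mathcal S^{\rm col}_{R,C}\subseteq\mathcal U_n$.

**Theorem 2** *Fix $\eta\in(0,1/4)$. For large $n$, with constants depending only on $\delta$ and $\eta$,*
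$$C^*(n,R)\asymp\begin{cases} n/\sqrt R, & 1\le R\le n^{1/2},\\ n^{5/4}/R, & n^{1/2}\le R\le n^{3/4-\eta},\\ \sqrt{n\log(n/R)}, & n^{3/4}\le R\le n/100.\end{cases}$$
*In the window $n^{3/4-\eta}<R<n^{3/4}$ we have $n^{5/4}/R\lesssim C^*(n,R)\lesssim n^{5/4}\sqrt{\log n}/R$.*

**Corollary 1** *The largest $s$ with $\mathcal S^{\rm col}_{s,s}\subseteq\mathcal U_n$ is of order $n^{5/8}$. The largest $s$ with $[1,s]\times[1,s]\in\mathcal U_n$ is of order $n^{2/3}$.*

The paper is organized as follows. Section 2 derives the recovery guarantees from a splitting of the null space. Section 3 constructs dictionaries on which BP fails and completes the proof of Theorem 1. Section 4 proves Theorem 2 and Corollary 1.

## 2. UNIVERSAL SUPPORTS

In this section we fix $\mathbf A,\Phi\in\mathrm{RIP}(n)$ and put $\kappa=3/\sqrt n$.

### 2.1. Splitting the null space

Sorting the entries of a vector $x$ by decreasing magnitude and cutting them into blocks of length $m$ gives the usual decomposition into $m$-sparse vectors:
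$$x=\sum_{j\ge0}x_j,\qquad \|x_0\|_2\le\|x\|_2,\qquad\sum_{j\ge1}\|x_j\|_2\le\|x\|_1/\sqrt m. \tag{1}$$
We use the RIP only through the following well-known consequence, see [10].

**Lemma 1** *If $\mathbf Az=0$ or $\Phi z=0$, then $\|z\|_2\le\kappa\|z\|_1$.*

**Proof.** Apply (1) with $m=n$. The RIP gives $\sqrt{1-\delta}\,\|z_0\|_2\le\sqrt{1+\delta}\sum_{j\ge1}\|z_j\|_2$. Hence $\|z\|_2\le(1+\sqrt3)\|z\|_1/\sqrt n$. $\square$

Every null matrix is the sum of a matrix with rows in $\operatorname{Ker}\Phi$ and a matrix with columns in $\operatorname{Ker}\mathbf A$. Controlling the size of such a splitting is known in coding theory as product expansion [11]. Over the reals, an orthogonal projection gives control in the norm
$$\|F\|_{\infty\to1}=\max\{x^TFy:\|x\|_\infty,\|y\|_\infty\le1\}.$$

**Lemma 2** *If $\mathbf AZ\Phi^T=0$, then $Z=F+G$ with*
$$F\Phi^T=0,\qquad\mathbf AG=0,\qquad\|F\|_{\infty\to1}\le\|Z\|_1,\qquad\|G\|_{\infty\to1}\le\|Z\|_1 .$$

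**Proof.** Define linear maps from $\mathbb R^N$ and $\mathbb R^K$ into the Euclidean space $\mathbb R^{N\times K}$ by
$$(Px)_{ik}=\operatorname{sign}(z_{ik})|z_{ik}|^{1/2}x_i,\qquad (Qy)_{ik}=|z_{ik}|^{1/2}y_k .$$
Then $Z=P^TQ$, $\|Px\|_2^2\le\|Z\|_1\|x\|_\infty^2$ and $\|Qy\|_2^2\le\|Z\|_1\|y\|_\infty^2$. Let $\Pi$ be the orthogonal projection onto the range of $Q\Phi^T$, and set
$$F=P^T(Id-\Pi)Q,\qquad G=P^T\Pi Q .$$
Clearly $F\Phi^T=0$. Since $\mathbf AP^TQ\Phi^T=0$, the map $\mathbf AP^T$ vanishes on the range of $\Pi$, so $\mathbf AG=0$. Finally, both $|x^TFy|$ and $|x^TGy|$ are at most $\|Px\|_2\|Qy\|_2$. $\square$

The next estimate uses the two factors in turn.

**Lemma 3** *In Lemma 2, suppose $\|Z\|_1\le1$ and put $\rho_i=\sum_k|z_{ik}|$. Then for all $u\in\mathbb R^N$,*
$$\|F^Tu\|_2\le\kappa\sum_i\rho_i|u_i|+\kappa^2\|u\|_2. \tag{2}$$
*The same holds for $G$ with rows and columns exchanged.*

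**Proof.** Since $F^Tu\in\operatorname{Ker}\Phi$, Lemma 1 gives
$$\|F^Tu\|_2\le\kappa\|F^Tu\|_1\le\kappa\|Z^Tu\|_1+\kappa\|G^Tu\|_1,$$
and $\|Z^Tu\|_1\le\sum_i\rho_i|u_i|$. Choose a sign vector $y$ with $\|G^Tu\|_1=u^TGy$. Since $Gy\in\operatorname{Ker}\mathbf A$,
$$u^TGy\le\|u\|_2\|Gy\|_2\le\kappa\|u\|_2\|Gy\|_1\le\kappa\|u\|_2 .$$
The argument for $G$ is symmetric. $\square$

### 2.2. Estimate of $P_1(I)$

**Theorem 3** *For every $I$ and every $D>0$,*
$$P_1(I)\le2\kappa\big(\sqrt{\Delta(I)}+D\big)+\kappa^2\big(2\tau(I)+h_D(I)\big).$$

**Proof.** Keep the notation of Lemma 3, so that $\sum_i\rho_i\le1$. For a horizontal segment $\sigma$ in row $i$, the Cauchy–Schwarz inequality and (2) with $u=e_i$ give
$$\sum_\sigma|F_{ik}|\le(\kappa\rho_i+\kappa^2)\sqrt{|\sigma|}. \tag{3}$$
For a vertical segment $\sigma=J\times\{k\}$, take $u_i=\operatorname{sign}F_{ik}$ on $J$ and $u_i=0$ elsewhere. Then
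$$\sum_\sigma|F_{ik}|=(F^Tu)_k\le\kappa\sum_{i\in J}\rho_i+\kappa^2\sqrt{|\sigma|}. \tag{4}$$

Take a partition attaining $\tau(I)$. By merging segments, we may assume that each row contains at most one horizontal segment. Remove from all segments the elements of the rows of size at least $D$, and add these rows as new horizontal segments.

The new partition has cost at most $\tau(I)+h_D^{\rm row}$, where $h_D^{\rm row}$ is the contribution of the rows to $h_D(I)$. Each row still contains at most one horizontal segment, and it meets the vertical segments in fewer than $D$ elements. Summing (3) and (4) gives
$$\sum_I|F_{ik}|\le\kappa\sqrt{\Delta(I)}+\kappa D+\kappa^2\big(\tau(I)+h_D^{\rm row}\big).$$
Adding the symmetric bound for $G$ finishes the proof. $\square$

**Proof of Theorem 1(a).** With $D=\sqrt n/50$, Theorem 3 gives $P_1(I)\le\frac6{20}+\frac6{50}+\frac{27}{400}<\frac12$. $\square$

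### 2.3. A logarithmic gain for supports with few columns

Testing (2) on a random vector yields the third regime of Theorem 2.

**Lemma 4** *If $I\in\mathcal S^{\rm col}_{R,C}$ and $R\le n/4$, then*
$$P_1(I)\le3\sqrt{R/n}+3\sqrt{C/n}+O\Big(\frac{C}{\sqrt{n\log(n/R)}}\Big),$$
*with an absolute implied constant.*

**Proof.** Let $d_i\le C$ be the size of row $i$ of $I$. Let $s_i\in\mathbb R^K$ carry the signs of $F$ on that row and vanish elsewhere. Zero entries of $F$ get the sign $+1$, so $\|s_i\|_2^2=d_i$.

Let $g$ be a standard Gaussian vector on the coordinates given by the nonempty columns of $I$. Let $\varphi$ be the standard normal density, and define $t>0$ by $\int_t^\infty\varphi=p:=R/n$. Put
$$u_i=\sqrt{d_i}\;\mathbf 1\{\langle s_i,g\rangle>t\sqrt{d_i}\}.$$
Decomposing $g$ into its component along $s_i$ and an independent centred remainder, we find
$$\mathbb E\,u_ig=\varphi(t)s_i,\qquad\mathbb E\,u_i\|g\|_2\le\sqrt C\big(\varphi(t)+p\sqrt C\big),\qquad\mathbb E\|u\|_2^2\le pRC .$$
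Hence, by (2) and the Cauchy–Schwarz inequality,
$$\varphi(t)\sum_I|F_{ik}|=\mathbb E\langle F^Tu,g\rangle\le\kappa\sqrt C\big(\varphi(t)+p\sqrt C\big)+\kappa^2C\sqrt{pR}.$$
Since $\varphi(t)\ge tp$ and $\sqrt{pR}=p\sqrt n$,
$$\sum_I|F_{ik}|\le3\sqrt{C/n}+\frac{12\,C}{t\sqrt n}.$$
The analogue of (3) for the columns of $G$ gives $\sum_I|G_{ik}|\le3\sqrt{R/n}+9C\sqrt{p/n}$. For $p\le1/4$, both $1/t$ and $\sqrt p$ are $O(1/\sqrt{\log(1/p)})$. $\square$

## 3. SUPPORTS THAT ARE NOT UNIVERSAL

The class $\mathrm{RIP}(n)$ is stable under permutations of the atoms and under direct sums with identity matrices. Therefore $\mathcal U_n$ is closed under permuting rows, permuting columns and taking subsets. It is also closed under transposition.

### 3.1. Dictionaries adapted to a given matrix

Put $\varepsilon=\delta/20$. Call $M$ an *$(n,\beta)$-isometry* if $\big|\|Mx\|_2-\|x\|_2\big|\le\beta\|x\|_2$ for all $n$-sparse $x$. We first dispose of the normalization of the atoms.

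**Lemma 5** *Let $\mathbf A,\Phi$ be surjective $(n,3\varepsilon)$-isometries. If $Z\ne0$ satisfies $\mathbf AZ\Phi^T=0$ and $\|Z_I\|_1\ge2\|Z_{I^c}\|_1$, then $I\notin\mathcal U_n$.*

**Proof.** The number $\alpha=(1+3\varepsilon)/(1-3\varepsilon)$ satisfies $\alpha^2\le1+\delta$. Normalizing the columns therefore gives two dictionaries in $\mathrm{RIP}(n)$. The corresponding null matrix is obtained by multiplying the entries of $Z$ by positive factors whose ratios are at most $\alpha^2<2$. It has more than half of its mass on $I$. $\square$

We need a three-part version of Kashin's orthogonal splitting. There is an integer $L=L(\delta)$ such that, for every integer $t\ge1$, there are $(t,\varepsilon)$-isometries $U_0,U_1,U_2$ of size $Lt\times3Lt$ with
$$U_jU_j^T=3\,Id,\qquad U_jU_l^T=0\quad(j\ne l). \tag{5}$$
To see this, cut a Haar distributed orthogonal matrix of order $3Lt$ into three blocks of rows and multiply by $\sqrt3$. Each block satisfies the Johnson–Lindenstrauss concentration inequality [12, Lemma 2.2]. By [3, Lemma 5.1] and a union bound over supports, it fails to be a $(t,\varepsilon)$-isometry with probability at most $2(36eL/\varepsilon)^te^{-c(\varepsilon)Lt}$. This is less than $1/3$ for large $L$.

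For a matrix $F$, define
$$\|F\|_{(m)}=\max\{\|F^Tu\|_2:\ \|u\|_2\le1,\ u\text{ is $m$-sparse}\}.$$
The following lemma is a converse to Lemma 3.

**Lemma 6** *There is $\Gamma_0=\Gamma_0(\delta)\geq1$ with the following property. If $F\neq0$ has $r$ rows, $1\le m\le n$, and*
$$\|F\|_1\ge\Gamma_0\big(n+r\sqrt{n/m}\big)\|F\|_{(m)}, \tag{6}$$
*then $\operatorname{supp}F\notin\mathcal U_n$.*

**Proof.** Scale $F$ so that $\|F\|_{(m)}=1$. Put $t=\max(n,r)$ and $q=\lceil n/m\rceil$. Take $U_0,U_1,U_2$ as in (5), and let $U$ consist of the first $r$ rows of $U_0$. Let $E$ be the $rq\times r$ matrix whose columns have disjoint supports, each with $q$ entries equal to $q^{-1/2}$. Thus $E^TE=Id$. Define
$$\mathbf A=\begin{pmatrix}Id&\varepsilon U\\0&U_1\end{pmatrix},\quad
\Phi=\begin{pmatrix}Id&-\varepsilon F^TE^T&0\\0&Id&\varepsilon EU\\0&0&U_2\end{pmatrix},\quad
Z=\begin{pmatrix}\varepsilon F&E^T&0\\0&0&-\frac1{3\varepsilon^2}Id\end{pmatrix}.$$
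Both $\mathbf A$ and $\Phi$ are surjective. We have
$$Z\Phi^T=\begin{pmatrix}0&E^T&0\\0&-\frac1{3\varepsilon}U^TE^T&-\frac1{3\varepsilon^2}U_2^T\end{pmatrix},$$
so (5) gives $\mathbf AZ\Phi^T=0$.

Next we check that $\mathbf A$ and $\Phi$ are $(n,3\varepsilon)$-isometries. Their block diagonal parts are $(n,\varepsilon)$-isometries. If $x$ is $n$-sparse, then $\|EUx\|_2=\|Ux\|_2\le2\|x\|_2$. If $y$ is $n$-sparse, then $u=E^Ty$ satisfies
$$\|u\|_2\le\|y\|_2,\qquad\|u\|_1\le\|y\|_1/\sqrt q\le\sqrt m\,\|y\|_2 .$$
By (1), $\|F^Tu\|_2\le\|u\|_2+\|u\|_1/\sqrt m\le2\|y\|_2$. The off-diagonal parts of $\mathbf A$ and $\Phi$ therefore have norm at most $2\varepsilon$ on $n$-sparse vectors, as required.

The mass of $Z$ on $\operatorname{supp}F$ is $\varepsilon\|F\|_1$. The remaining mass is
$$r\sqrt q+Lt/\varepsilon^2\le(2+L/\varepsilon^2)\big(n+r\sqrt{n/m}\big).$$
Lemma 5 applies if we take $\Gamma_0=2(2+L/\varepsilon^2)/\varepsilon$. $\square$

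For example, let $F$ be a Hadamard matrix of order $s\le n$ and take $m=n$. Condition (6) holds as soon as $s^{3/2}\ge2\Gamma_0n$, and both dictionaries then have only $O(n)$ atoms.

### 3.2. Choosing the signs

To apply Lemma 6 to a prescribed support, we need signs that make $\|F\|_{(m)}$ small. We use two standard facts.

**(N)** A symmetric convex body in $\mathbb R^m$ contains a set of at most $5^m$ points on which every seminorm reaches at least half of its maximum over the body.

**(G)** If $\gamma$ is standard normal, then $e^{x^2/2}=\mathbb Ee^{\gamma x}$. Moreover $\mathbb Ee^{x\gamma^2/2}=(1-x)^{-1/2}\le1+x$ for $0\le x\le1/2$.

**Lemma 7** *Let $W$ have $r$ rows of Euclidean norm at most $1$, and entries bounded by $D^{-1/2}$ in absolute value. Let $F$ be obtained by multiplying the entries by independent uniform signs. For $1\le m\le r$, with probability at least $9/10$,*
$$\|F\|_{(m)}^2\le8+\frac{32\,m\log(5er/m)}D .$$

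**Proof.** Fix $u$ with $\|u\|_2\le1$. The coordinates $Y_k$ of $F^Tu$ are independent, and $\mathbb Ee^{tY_k}\le e^{t^2v_k/2}$ with $v_k=\sum_iW_{ik}^2u_i^2$. Here $v_k\le1/D$ and $\sum_kv_k\le1$. By (G),
$$\mathbb E\exp\big(D\|F^Tu\|_2^2/4\big)\le\prod_k(1-Dv_k/2)^{-1/2}\le e^{D/2}.$$
Put $H=m\log(5er/m)$. By Markov's inequality, $\|F^Tu\|_2^2>2+8H/D$ has probability at most $e^{-2H}$. By (N) it suffices to test $\binom rm5^m\le e^H$ vectors, at the cost of a factor $4$ in the square of the norm. Finally $e^{-H}<1/10$. $\square$

We also use a theorem of Kyng, Luh and Song [13]. For any finite family of vectors $v_e$ there are signs such that, in operator norm,
$$\Big\|\sum_e\pm v_ev_e^T\Big\|\le4\Big\|\sum_e(v_ev_e^T)^2\Big\|^{1/2}. \tag{7}$$

### 3.3. Proof of Theorem 1(b)

We treat the three parameters in turn, taking $\Gamma$ large enough for all three cases.

*Case 1: $\Delta(I)\ge\Gamma n$.* After transposition, $I$ has a row of size $d\ge n/\delta$. Let the atoms of $\Phi$ be the $d$ vertices of a regular simplex centred at the origin of $\mathbb R^{d-1}$. The Gram matrix of $n$ atoms has eigenvalues $1+\frac1{d-1}$ and $1-\frac{n-1}{d-1}$, so $\Phi\in\mathrm{RIP}(n)$. The atoms sum to zero. With $\mathbf A=Id$, the indicator of the row is thus a null matrix, and $I\notin\mathcal U_n$.

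*Case 2: $\tau(I)\ge\Gamma n$.* If $I$ has $3Ln$ elements with no two on a line, apply Lemma 5 to $\mathbf A=U_1$, $\Phi=U_2$ and $Z=Id$, with $t=n$. Otherwise, by König's theorem, $I$ is covered by fewer than $3Ln$ lines.

We construct a matrix supported in $I$ with large mass and bounded operator norm. This step is related to Lust-Piquard's theorem [14], but we must also keep the support.

On $\mathbb R^I$, consider the norm given by the largest Euclidean norm of a line. Its dual norm at the all-ones vector is the minimum, over $X'+X''=\mathbf 1$, of the sum of the row norms of $X'$ and the column norms of $X''$. Assign an element of $I$ to its row if $X'\ge1/2$ there, and to its column otherwise. This partition shows that the minimum is at least $\tau(I)/2$. By duality there is $W\ge0$, supported in $I$, with all lines of norm at most $1$ and $\|W\|_1\ge\tau(I)/2$.

Apply (7) to $v_{ik}=\sqrt{W_{ik}}\,(e_i\oplus e_k)$. The quadratic form of $\sum(v_{ik}v_{ik}^T)^2$ at $x\oplus y$ is
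$$2\sum_{i,k}W_{ik}^2(x_i+y_k)^2\le4\big(\|x\|_2^2+\|y\|_2^2\big).$$
The off-diagonal block of the signed sum is therefore a signing of $W$ with operator norm at most $8$.

After transposition, the rows of the König cover carry at least half of the mass of this matrix. Let $F$ consist of these $r\le3Ln$ rows. Then $\|F\|_1\ge\tau(I)/4$ and $\|F\|_{(n)}\le8$. Thus (6) holds with $m=n$ when $\Gamma\ge32\Gamma_0(1+3L)$.

*Case 3: $h_D(I)\ge\Gamma n$, where $D=\Gamma\sqrt{n\log n}$.* Assume $\Gamma\ge(8\Gamma_0)^2$. After transposition, the rows of sizes $d_i\ge D$ satisfy $\sum\sqrt{d_i}\ge8\Gamma_0n$. Keep a minimal family of such rows with this property. Its cardinality satisfies
$$r\le1+8\Gamma_0n/\sqrt D\le1+n^{3/4}(\log n)^{-1/4}.$$
Put $m=\lceil r^2/n\rceil$, so that $r\sqrt{n/m}\le n$. For large $n$ we have $m\le r\le n$ and
$$m\log(5er/m)\le4\sqrt{n\log n}\le D/4 .$$
Apply Lemma 7 with $W_{ik}=d_i^{-1/2}$ on the chosen rows of $I$. We obtain $F$ with $\|F\|_{(m)}\le4$ and $\|F\|_1\ge8\Gamma_0n$, which gives (6). $\square$

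## 4. THRESHOLDS FOR STRUCTURED MULTICHANNEL REPRESENTATIONS

### 4.1. A sparse random support

In the second regime of Theorem 2, the loss of a logarithm in Case 3 can be avoided by drawing the support at random as well.

**Lemma 8** *Fix $\eta\in(0,1/4)$ and $B\ge1$. Let $n$ be large, let $n^{1/2}\le R\le n^{3/4-\eta}$, and put*
$$r=\lceil n^{3/4}\rceil,\quad m=\lceil\sqrt n\rceil,\quad\theta=\frac R{2r},\quad C=\lceil Bm/\theta\rceil,\quad d=\theta C .$$
*There is $F\in\{0,\pm1\}^{r\times C}$ with at most $R$ nonzero entries per column, between $d/2$ and $2d$ per row, and*
$$\|F\|_{(m)}\le\Gamma_\eta\sqrt d,\qquad\Gamma_\eta=5+8\sqrt{1+1/\eta}.$$

**Proof.** Let the entries be independent, equal to $\pm1$ with probability $\theta/2$ each and to $0$ otherwise. The expected column and row sizes, $R/2$ and $d$, are at least $\sqrt n/2$. By Chernoff's bound, the conditions on the lines hold with probability $1-o(1)$.

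Put $b=\log(1/\theta)$, so that $1\le\eta\log n\le b\le\log n$. An $m$-sparse unit vector is the sum of its entries larger than $1/b$ in magnitude, of which there are at most $m'=\lceil b^2\rceil$, and a vector bounded entrywise by $1/b$. We treat the two parts separately.

*Large entries.* Condition on a support that meets the conditions on the lines. Lemma 7, applied to $W=|F|/\sqrt{2d}$ with $D=2d$, gives with probability at least $9/10$
$$\|F\|_{(m')}^2\le16d+32m'\log(5er)\le25d .$$

*Small entries.* Fix $u$ with $\|u\|_2\le1$ and $\|u\|_\infty\le1/b$. Each coordinate $Y$ of $F^Tu$ satisfies
$$\mathbb Ee^{tY}=\prod_i\psi(tu_i),\qquad\psi(x)=1+\theta(\cosh x-1).$$
For $|x|\le1$ we have $\psi(x)\le e^{\theta x^2}$. We also have $\psi(x)\le e^{x^2/b}$ for all $x$. Indeed, $\psi(x)\le e^{|x|}$ settles $|x|\ge b$, while for $|x|\le b$,
$$\theta(\cosh x-1)\le\theta\,\frac{x^2}{b^2}(\cosh b-1)\le\frac{x^2}{b}.$$
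Thus $\mathbb Ee^{tY}\le e^{\theta t^2}$ for $|t|\le b$, and $\mathbb Ee^{tY}\le e^{t^2/b}$ for all $t$. Using (G) with $t=\sqrt b\,\gamma/2$,
$$\mathbb Ee^{bY^2/8}\le\mathbb Ee^{\theta b\gamma^2/4}+\mathbb E\big[e^{\gamma^2/4}\mathbf 1_{|\gamma|>2\sqrt b}\big]\le1+\frac{\theta b}2+\sqrt2\,e^{-b}\le e^{2\theta b}.$$
The $C$ coordinates are independent, so for $y>0$,
$$\mathbb P\big(\|F^Tu\|_2^2>16d+8y/b\big)\le e^{-y}.$$

Take $y=2m\log(5r)$, so that $y/b\le2d/\eta$. On each set of $m$ coordinates, apply (N) to the body $\{\|u\|_2\le1,\ \|u\|_\infty\le1/b\}$. There are at most $(5r)^m$ test vectors in total. With probability $1-o(1)$, every $m$-sparse vector of this kind therefore satisfies $\|F^Tu\|_2^2\le64(1+1/\eta)d$.

All these events hold together with positive probability, and the triangle inequality concludes the proof. $\square$

### 4.2. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** *Lower bounds.* Every $I\in\mathcal S^{\rm col}_{R,C}$ satisfies
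$$\Delta(I)\le\max(R,C),\qquad\tau(I)\le C\sqrt R,\qquad h_D(I)\le2RC/\sqrt D .$$
For $R\le n^{3/4}$, Theorem 1(a) gives $C^*\gtrsim\min(n/\sqrt R,\ n^{5/4}/R)$. For $R\le n/100$, Lemma 4 gives $P_1(I)<1/2$ when $C$ is a small enough multiple of $\sqrt{n\log(n/R)}$.

*Upper bound in the first regime.* Take $C$ columns of size $R$ with disjoint sets of rows. Every segment lies in one column, so $\tau(I)=C\sqrt R$. Theorem 1(b) gives $C^*<\Gamma n/\sqrt R$.

*Upper bound in the second regime.* The matrix of Lemma 8 satisfies
$$\frac{\|F\|_1}{\|F\|_{(m)}}\ge\frac{r\sqrt d}{2\Gamma_\eta}\ge\frac{\sqrt B\,n}{2\Gamma_\eta},\qquad n+r\sqrt{n/m}\le3n .$$
With $B=(6\Gamma_0\Gamma_\eta)^2$, Lemma 6 shows that its support is not universal. Hence $C^*<\lceil Bm/\theta\rceil\lesssim n^{5/4}/R$.

*Upper bound in the third regime.* Put $m=\lceil R^2/n\rceil\le\min(R,2R^2/n)$ and $b=\log(5en/R)$. Apply Lemma 7, with $D=C$, to the $R\times C$ matrix whose entries all equal $C^{-1/2}$. Since $\|F\|_1=R\sqrt C$,
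$$\frac{\|F\|_{(m)}^2}{\|F\|_1^2}\le\frac8{R^2C}+\frac{64\,b}{nC^2}.$$
If $R\ge n^{3/4}$ and $C\ge B\sqrt{nb}$, the right side is at most $(8/B+64/B^2)/n^2$. As $R\sqrt{n/m}\le n$, condition (6) holds for a large constant $B$. It remains to note that $b\le2\log(n/R)$.

*Upper bound in the window.* Put $D=\lceil\Gamma\sqrt{n\log n}\rceil$. Take $j=\lceil\Gamma n/(R\sqrt D)\rceil$ full $R\times D$ blocks with disjoint rows and disjoint columns. Their union has $h_D\ge\Gamma n$, so it is not universal by Theorem 1(b). It has $jD\le\Gamma n\sqrt D/R+D\lesssim n^{5/4}\sqrt{\log n}/R$ columns. $\square$

**Proof of Corollary 1.** We have $\mathcal S^{\rm col}_{s,s}\subseteq\mathcal U_n$ exactly when $s\le C^*(n,s)$, and these classes increase with $s$. The second regime of Theorem 2, with $\eta=1/16$, places the transition at $s^2\asymp n^{5/4}$.

For a full $s\times s$ block, $\Delta=s$ and $h_D\le2s^{3/2}$. Moreover $\tau=s^{3/2}$, because every segment satisfies $\sqrt{|\sigma|}\ge|\sigma|/\sqrt s$. Theorem 1 places the transition at $s^{3/2}\asymp n$. $\square$

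### 4.3. The logarithm in Theorem 1

Neither value of $D$ in Theorem 1 can be improved by more than a constant factor.

For part (a), take the non-universal support obtained from Lemma 8 with $R=\lceil n^{5/8}\rceil$. Its rows have size at most $2d=O(\sqrt n)$, and $C\sqrt R=O(n^{15/16})$. Hence $w_{3d}=o(n)$, and (a) becomes false if $\sqrt n/50$ is replaced by a large multiple of $\sqrt n$.

For part (b), take a full $R\times C$ block with $R=\lceil n^{7/8}\rceil$ and $C$ a small multiple of $\sqrt{n\log n}$. It is universal by Theorem 2, although $h_C\ge R\sqrt C\ge n^{9/8}$ for large $n$.

### 4.4. Identifiability without joint $\ell^1$ recovery

The failures in Corollary 1 are not due to a lack of identifiability. By Lemma 1 and the Cauchy–Schwarz inequality, BP with either factor recovers all vectors with fewer than $n/36$ nonzero entries. Suppose $\operatorname{supp}S\in\mathcal S^{\rm col}_{R,C}$ with $R,C<n/36$. As in the sequential methods of [7, 8], one can first recover the $C$-sparse rows of $\mathbf AS$ from $X$, and then the $R$-sparse columns of $S$.

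Thus two rounds of single-channel BP always recover $\mathcal S^{\rm col}_{s,s}$ up to $s\asymp n$, while the joint minimization can already fail at $s\asymp n^{5/8}$.

## 5. CONCLUSION

We have described the supports on which Basis Pursuit succeeds for every multichannel dictionary built from two restricted isometries of order $n$. The required order is determined, up to a logarithm, by the longest line of the support, its cheapest partition into segments, and the total weight of its long lines. Structure raises the number of recoverable coefficients from order $n$ to order $n^{5/4}$ for $\mathcal S^{\rm col}_{s,s}$, and to order $n^{4/3}$ for square blocks. The order $n^2$ available under coherence assumptions is out of reach in the worst case.

Some questions remain open. Our bounds on $C^*(n,R)$ differ by a logarithmic factor when $R$ lies just below $n^{3/4}$. We have not determined the thresholds for factors of different orders. Finally, Lemma 2 is a bilinear argument, and we do not know its counterpart for three or more factors.

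## 6. REFERENCES

[1] R. Gribonval and M. Nielsen, "Beyond sparsity: recovering structured representations by $\ell^1$ minimization and greedy algorithms," *Adv. Comput. Math.*, vol. 28, no. 1, pp. 23–41, 2008.

[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[3] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, no. 3, pp. 253–263, 2008.

[4] S. Jokar and V. Mehrmann, "Sparse solutions to underdetermined Kronecker product systems," *Linear Algebra Appl.*, vol. 431, no. 12, pp. 2437–2447, 2009.

[5] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, no. 2, pp. 494–504, 2012.

[6] I. Roth, A. Flinth, R. Kueng, J. Eisert, and G. Wunder, "Hierarchical restricted isometry property for Kronecker product measurements," arXiv:1801.10433, 2018.

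[7] S. Friedland, Q. Li, and D. Schonfeld, "Compressive sensing of sparse tensors," *IEEE Trans. Image Process.*, vol. 23, no. 10, pp. 4438–4447, 2014.

[8] Y. He and G. Joseph, "A hierarchical view of structured sparsity in Kronecker compressive sensing," arXiv:2409.08699, 2024.

[9] G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak, "Sketching sparse matrices," arXiv:1303.6544, 2013.

[10] B. S. Kashin and V. N. Temlyakov, "A remark on compressed sensing," *Math. Notes*, vol. 82, pp. 748–755, 2007.

[11] G. Kalachev and P. Panteleev, "Two-sided robustly testable codes," arXiv:2206.09973, 2022.

[12] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, no. 1, pp. 60–65, 2003.

[13] R. Kyng, K. Luh, and Z. Song, "Four deviations suffice for rank 1 matrices," *Adv. Math.*, vol. 375, article 107366, 2020.

[14] F. Lust-Piquard, "On the coefficient problem: a version of the Kahane–Katznelson–de Leeuw theorem for spaces of matrices," *J. Funct. Anal.*, vol. 149, no. 2, pp. 352–376, 1997.
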